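# Which Optimizer Does Riemannian Implicit Differentiation Learn? Power Steps and the Inverse Weingarten Map

Claude

*Autonomous unpublished manuscript*

***Abstract*—Riemannian implicit differentiation trains an optimizer by differentiating its fixed-point equation. The fixed point does not depend on the optimizer, so the exact outer gradient is zero, and all training is driven by the inner-level error. We determine what this error teaches, for smooth memoryless optimizers whose retraction formula takes values in the manifold. Under a rank condition and a spectral condition, the computed gradient vanishes exactly when the optimizer takes a step of the generalized power method. For an even Neumann order, a network that realizes this method nondegenerately is locally attracting. For preconditioners trained with small steps at accurate and sufficiently diverse inner solutions, we prove a global dichotomy under a positivity condition on the Neumann polynomial. Either the learned iteration loses its contraction bound, or the preconditioner approaches the inverse Weingarten map, which in general differs from the inverse Hessian. On SPD and hyperbolic manifolds this map is zero. A symmetric preconditioner then runs away for even Neumann orders and learns twice the Newton step for odd ones. In the same regime, changing one line of the algorithm makes it learn the Newton step on every manifold, for every even order.**

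***Index Terms*—Generalized power method, implicit differentiation, metaoptimization, Riemannian bilevel optimization, Weingarten map.**

## I. Introduction

Riemannian metaoptimization (RMO) learns an iteration for minimizing a loss $\mathcal L$ on a manifold $\mathcal M$ [1], [2], [3]. The iteration has the form

$$\Phi_\theta(X)=\Gamma_X(f_\theta(X)),$$

where $\Gamma$ is a retraction and $f_\theta$ is a trainable update function. To avoid unrolling it, Fan et al. [1] compute an approximate solution $\hat X$ of $X=\Phi_\theta(X)$ and move $\theta$ against

$$G_K(\theta;\hat X)=D^\top S_K(J)^\top\nabla\mathcal L(\hat X),\qquad S_K(z)=\sum_{k=0}^K z^k. \tag{1}$$

Here $D=\partial_\theta\Phi_\theta(\hat X)$, $J=\partial_X\Phi_\theta(\hat X)$, and $K$ is the Neumann order. Assuming that $\Phi_\theta$ is a contraction, they bound the distance from (1) to the exact outer gradient and prove approximate stationarity.

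For RMO, these guarantees leave two matters open.

1) Every optimizer in the family fixes the same minimizer, so every $\theta$ is exactly stationary. The quantity that the analysis treats as an error is the whole training signal.
2) The contraction is a property of the optimizer being trained, and training may destroy it.

In this article, we ask which optimizer (1) learns. The answer is governed by the way $\mathcal M$ bends in its ambient space. At a constrained minimizer, the ambient gradient is normal to $\mathcal M$ and need not be small. Its pairing with the slightly tilted tangent space at $\Phi_\theta(\hat X)$ has the same order as everything else in (1). This term selects the generalized power method.

The article makes three contributions.

1) We identify the rest points of (1) with power steps, under a rank condition and a spectral condition. For even $K$, we prove local convergence for any smooth architecture that realizes the power method nondegenerately. On spheres, we prove a global error bound for realizable linear models along contractive runs. These results do not need $\hat X$ to be near a minimizer.
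2) Near a minimizer, we find a potential that training decreases and that does not involve the Hessian. Under positivity and excitation conditions, a preconditioner either approaches the inverse Weingarten map or violates the contraction bound within a bounded time.
3) For symmetric preconditioners in the same regime, we remove the contraction assumption when the Weingarten map is zero, and show that the parity of $K$ decides the outcome. We also show that a one-line modification learns the inverse Hessian for every even $K$.

## II. Related Work

### A. Riemannian Optimization

The generalized power method of Journée et al. [4] optimizes the linearized loss over the constraint set. Absil et al. [5] split the Riemannian Hessian into a Euclidean part and a Weingarten part. Mishra and Sepulchre [6] showed that preconditioning with the constraint-related part alone gives the power method. We use these known facts. What is new here is that implicit differentiation selects this preconditioner.

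Wu et al. [7] prove that looped transformers can learn the power method. Their result concerns a particular architecture, whereas the bias studied here belongs to the gradient estimator.

### B. Bilevel Optimization

Error bounds for approximate implicit differentiation are available in Euclidean space [8] and on manifolds [1], [9], [10]. It is well known that a step size cancels from the exact implicit derivative [11]. The bounds therefore show that the estimator is small in RMO, but do not describe its direction.

Geng et al. [12] observe that Neumann and unrolled estimators differ at inexact fixed points, and report different effects on the spectral radius of the Jacobian. Their descent and convergence theorems are relative to the exact gradient.

The closest result on the limit of a learned preconditioner concerns hypergradient descent [13]. Chu et al. [14, Thm. 3.4] prove that it learns the inverse Hessian when the gradient directions are uniformly independent. Their rule is the Euclidean, $K=0$ case of our modified estimator, and we do not claim that case as new. Our excitation condition and distance argument follow their pattern. We treat the estimator (1), curved manifolds, and higher Neumann orders, for which the update need not be a gradient field.

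## III. Background

### A. Riemannian Manifolds

Let $\mathcal M\subset\mathbb R^N$ be a smooth embedded submanifold, and let $\pi_Y$ be the orthogonal projection onto $T_Y\mathcal M$. Inner products are Euclidean, and operator norms are spectral unless marked $F$. The loss $\mathcal L$ is smooth near $\mathcal M$, and $\nabla$ denotes the ambient derivative.

Open sets are allowed. They include the Poincaré ball and the cone of symmetric positive definite (SPD) matrices. A different Riemannian metric used by the optimizer is absorbed into $f_\theta$.

### B. Power Steps and the Weingarten Map

Define

$$r(X,Y)=\pi_Y\nabla\mathcal L(X).$$

This is the Riemannian gradient at $Y\in\mathcal M$ of the linear function $\langle\nabla\mathcal L(X),\cdot\rangle$. We call $Y$ a *power step* of $X$ if $r(X,Y)=0$. The generalized power method takes the power step that minimizes this linear function. For $\mathcal L=-\frac12X^\top AX$ on the sphere, that step is $AX/\|AX\|$.

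At a power step, let $W(X,Y)$ be the Riemannian Hessian of the linear function. It is the *Weingarten map* of the normal vector $\nabla\mathcal L(X)$, a symmetric operator on $T_Y\mathcal M$ [5]. At such a pair,

$$dr[\dot X,\dot Y]=\pi_Y\nabla^2\mathcal L(X)\dot X+W(X,Y)\dot Y. \tag{2}$$

At a critical point $X^*$ of $\mathcal L$ on $\mathcal M$, the Riemannian Hessian is therefore

$$H=\pi_{X^*}\nabla^2\mathcal L(X^*)+W(X^*,X^*)\quad\text{on }T_{X^*}\mathcal M. \tag{3}$$

### C. Riemannian Metaoptimization

We take the outer objective to be $\mathcal L$. Training is the iteration

$$\theta_{t+1}=\theta_t-e_tG_K(\theta_t;\hat X_t),\qquad e_t>0. \tag{4}$$

The points $\hat X_t\in\mathcal M$ may be produced by any solver, including the residual minimization of [1].

Throughout, **$\Phi$ is smooth in $(\theta,X)$ on an ambient open set containing the points considered, and takes values in $\mathcal M$.** This holds when normalization, QR, or polar decomposition is applied to $X+f_\theta(X)$ with $f$ smooth. It also holds for any smooth retraction of an open manifold.

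### D. Analysis of the Exact Outer Gradient

The fixed-point formulation requires $f_\theta(X^*)=0$ for every $\theta$. Hence $\Phi_\theta(X^*)=X^*$ and $\partial_\theta\Phi_\theta(X^*)=0$. The exact implicit gradient vanishes wherever it is defined, and so does $G_K(\theta;X^*)$.

## IV. Method

We first describe the zeros of the estimator and then compute its leading term. All proofs are in the Appendix.

### A. Rest Points of Implicit Differentiation

*Theorem 1:* Let $X\in\mathcal M$ and $Y=\Phi_\theta(X)$. Then

$$G_K(\theta;X)=D^\top S_K(J)^\top r(X,Y). \tag{5}$$

In particular, $G_K=0$ for every $K$ if $Y$ is a power step of $X$. Conversely, suppose that $D$ maps onto $T_Y\mathcal M$ and that no eigenvalue of $J$ is a root of $S_K$. Then $G_K=0$ implies that $Y$ is a power step of $X$.

The roots of $S_K$ lie on the unit circle, so the spectral condition holds for every contraction. A batch of tasks is a single task on a product manifold with the summed loss. Theorem 1, and Theorem 2 below, thus apply to batches as well.

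### B. Leading Term Near an Inner Solution

Let $X^*$ be a local minimizer with $f_\theta(X^*)=0$ for all $\theta$, and let $V$ be the range of $H$. Near $X^*$, we write $H$ and $W$ for the compressions of the Hessian and of $W(X^*,X^*)$ to $V$. Thus $H\succ0$.

We suppose that

$$\partial_X\Phi_\theta(X^*)|_V=I-P(\theta)H$$

for an operator $P(\theta)$ on $V$, the *preconditioner*. We also suppose that the inner solution satisfies

$$\|\hat X-X^*\|\le\delta,\qquad x:=\pi_{X^*}(\hat X-X^*)\in V\setminus\{0\},$$

and we put $g=Hx$.

At a nondegenerate minimizer, $V$ is the whole tangent space. The first supposition then merely defines $P$, and the second says that $\hat X$ is close to $X^*$ but not equal to it. For a Grassmannian represented by frames, with a minimizer that is nondegenerate on the quotient, $V$ is the horizontal space. The suppositions then ask for horizontal updates and an aligned representative of $\hat X$.

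*Proposition 1:* Let $\dot P=dP(\theta)[\dot\theta]$. Uniformly for $\theta$ in a compact set and small $\delta$,

$$\langle G_K(\theta;\hat X),\dot\theta\rangle=-\big\langle(I-WP)g,\;S_K(I-PH)\dot Pg\big\rangle+O(\|x\|^3\|\dot\theta\|). \tag{6}$$

*Our Finding:* The factor that measures the optimizer's mistake is $I-WP$, where one might expect $I-HP$. The Hessian enters only through the Neumann weight and the direction $g$.

### C. A Modified Estimator

Evaluate the loss gradient after the update:

$$G_K^+(\theta;\hat X)=D^\top S_K(J)^\top\nabla\mathcal L(\Phi_\theta(\hat X)). \tag{7}$$

This changes only the initial vector of the Neumann recursion, and it agrees with (1) at an exact fixed point. Evaluating the loss after an extra step is familiar from hypergradient descent [13] and Jacobian-free backpropagation [15].

*Proposition 2:* The estimator $G_K^+$ satisfies (6) with $W$ replaced by $H$.

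## V. Theoretical Analysis

### A. Assumptions

Each result below states which of the following it uses.

**(A1) Positivity.** The number $\beta\in(0,1)$ satisfies

$$c:=\min_{z\in\mathbb C,\ |z|\le\beta}\operatorname{Re}S_K(z)>0.$$

*Discussion:* This always holds for $K\le1$, and it holds for $K=2$ if $\beta^2<7/8$. It also holds whenever $\beta^2+\beta^{2K+2}<1$, since $|\arg S_K(z)|\le\arcsin\beta+\arcsin\beta^{K+1}$. For any $\beta$, it therefore holds for all large $K$.

**(A2) Trainable preconditioner.** We are in the setting of Section IV-B. The parameter is $\theta=P$, ranging over a linear space $\mathcal P$ of operators on $V$ with the Frobenius inner product. Write

$$u_t=g_t/\|g_t\|,\qquad \gamma_t=e_t\|g_t\|^2,$$

and assume $\gamma_t\le\gamma$.

*Discussion:* An example is $f_P(X)=-U(X)PU(X)^\top\nabla\mathcal L(X)$, where $U$ is a smooth orthonormal frame of the tangent or horizontal space. The effective step is $\gamma_t$ because the signal (6) is quadratic in the inner error.

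**(A3) Excitation.** For some $m$, some $\alpha>0$, and all $t$,

$$\sum_{s=t}^{t+m-1}\gamma_su_su_s^\top\succeq\alpha\gamma I.$$

*Discussion:* A preconditioner cannot be identified in directions that training never sees.

Positive constants $a,C$ and smallness thresholds may depend on the problem, the optimizer family, $K$, $\beta$, $P_0$, $m$, and $\alpha$. They do not depend on $t$, $\gamma$, $\delta$, or the sequence of inner solutions.

### B. Convergence Analysis at Arbitrary Points

The first result needs no contraction and allows any smooth architecture.

*Theorem 2:* Fix $X\in\mathcal M$, and suppose that:

1) $\Phi_{\theta^*}(X')$ is a power step of $X'$ for all $X'$ in an ambient neighborhood of $X$;
2) $W(X,Y^*)\succ0$, where $Y^*=\Phi_{\theta^*}(X)$;
3) $\theta\mapsto\Phi_\theta(X)$ has constant rank near $\theta^*$;
4) $K$ is even, or $\nabla^2\mathcal L(X)\preceq0$.

Run (4) with $\hat X_t=X$, a sufficiently small constant step size, and $\theta_0$ sufficiently close to $\theta^*$. Then $\theta_t$ converges linearly to a parameter $\theta_\infty$ with $\Phi_{\theta_\infty}(X)=Y^*$.

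Condition 3 holds if $D$ at $\theta^*$ is injective, and also if it maps onto the tangent space, as for an overparameterized network.

On spheres there is a global statement, in which the task may change at every step.

*Theorem 3:* Let $\mathcal M$ be the unit sphere and assume (A1). At step $t$, let the loss $\mathcal L_t$ and the point $X_t$ be arbitrary, subject to $0<\|\nabla\mathcal L_t(X_t)\|\le\ell$. Let the optimizer at that step be

$$\Phi_\theta(X)=\frac{X+F_t(X)\theta}{\|X+F_t(X)\theta\|},$$

where the smooth feature matrix $F_t$ has tangent columns and norm at most $\kappa$ at $X_t$. Suppose that a single $\theta^*$ gives

$$\Phi_{\theta^*}(X_t)=-\nabla\mathcal L_t(X_t)/\|\nabla\mathcal L_t(X_t)\|\quad\text{for all }t.$$

Run (4) from any $\theta_0$ with constant step $e\le c(1-\beta)^2/(\ell\kappa^2)$. If $\|\partial_X\Phi_{\theta_t}(X_t)\|\le\beta$ for $t<n$, then

$$\sum_{t<n}\|\nabla\mathcal L_t(X_t)\|^2\sin^2\varphi_t\le\frac{\ell\,(1+\kappa\|\theta^*\|+\kappa d)\,d^2}{ce}. \tag{8}$$

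Here $d=\|\theta_0-\theta^*\|$, and $\varphi_t$ is the angle between $\Phi_{\theta_t}(X_t)$ and $\Phi_{\theta^*}(X_t)$.

The bound is independent of the horizon and of the dimension.

### C. Convergence Analysis Near an Inner Solution

Define

$$\Psi(P)=\tfrac12\operatorname{tr}(P^\top WP)-\operatorname{tr}P,\qquad \mathcal C=\{P\in\mathcal P:\|I-PH\|\le\beta\}. \tag{9}$$

If $\Phi_P$ is $\beta$-Lipschitz, as assumed in [1], then $P\in\mathcal C$. Let $\tau\le\infty$ be the first time at which $P_t\notin\mathcal C$.

*Theorem 4:* Assume (A1) and (A2), with $I\in\mathcal P$, $W\mathcal P\subset\mathcal P$, and $P_0\in\mathcal C$. For sufficiently small $\gamma$ and $\delta$, the following hold.

1) For any sequence of inner solutions and every finite $n\le\tau$,

$$\sum_{t<n}\gamma_t\|(I-WP_t)u_t\|^2\le C+C\delta\sum_{t<n}\gamma_t. \tag{10}$$

In particular, if $W=0$, then $\sum_{t<\tau}\gamma_t\le C$.

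2) Assume (A3), and suppose that $W^{-1}$ exists and belongs to $\mathcal C$. Then

$$\|P_t-W^{-1}\|_F\le C\big(\exp(-a\gamma t)+\delta\big)\quad\text{for all }t\le\tau. \tag{11}$$

Moreover, $\tau=\infty$ if $\|I-PH\|<\beta$ on the set $\{P\in\mathcal P:\Psi(P)\le\Psi(P_0)\}$.

3) Assume (A3), and suppose that $W$ is singular or $W^{-1}\notin\mathcal C$. Then $\tau\le C/\gamma$.

The theorem covers the class of all matrices. When $W$ is a multiple of the identity, as on spheres and open manifolds, it covers every linear class containing $I$. This includes scalar and diagonal step sizes.

Under these hypotheses, the contraction assumption of [1] can hold throughout training only if the optimizer approaches $W^{-1}$. This is so even when the class contains the Newton preconditioner $H^{-1}$.

### D. Convergence Analysis Without Contraction

*Theorem 5:* Assume (A2) and (A3), where $\mathcal P$ is the space of symmetric operators. Let $P_0\in\mathcal P$ be arbitrary, and let $\gamma$ and $\delta$ be sufficiently small.

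1) Let $K$ be even. Suppose that (4) uses $G_K^+$, or that it uses $G_K$ and $W=H$. Then, for all $t$,

$$\|P_t-H^{-1}\|_F\le C\big(\exp(-a\gamma t)+\delta\big).$$

2) Let $K$ be odd and $W=0$. With $G_K$, the same bound holds with $2H^{-1}$ in place of $H^{-1}$.
3) Let $K$ be even and $W=0$. With $G_K$, for every $\varrho>0$ and all $\delta\le\delta_0(\varrho)$, we have $\|P_t\|_F>\varrho$ for some $t\le C(\varrho)/\gamma$.

In case 2, the limiting iteration has linearization $-I$. It reflects the error through the minimizer and makes no progress to first order.

When $W=0$, a richer architecture does not remove the drift toward larger steps.

*Proposition 3:* In the setting of Section IV-B, let $W=0$. Suppose that scaling a block $\theta'$ of $\theta$ scales $f_\theta$ by the same factor, as for a final linear layer. If $I-PH$ has norm at most $\beta<1$ with respect to the norm $\langle x,Hx\rangle^{1/2}$, then

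$$\langle G_K(\theta;\hat X),\theta'\rangle\le-(1-\beta^{K+1})\langle x,Hx\rangle+O(\|x\|^3). \tag{12}$$

Here $\theta'$ is padded with zeros. For small $\delta$, every step of (4) taken at such an optimizer therefore increases $\|\theta'\|$.

### E. Discussions

The results concern the update (1) as it is specified in [1]. They do not contradict the experiments reported there, which train for a finite time and need not satisfy our hypotheses. They also do not concern hyperparameters that move the inner solution.

We have not treated the dynamics of a recurrent hidden state, or retraction formulas that send off-manifold inputs outside $\mathcal M$. Excitation is an assumption on the inner solver. Theorem 4 does not assert that contraction persists from every $P_0\in\mathcal C$, and it proves persistence only under the stated sublevel condition.

## VI. Examples

### A. PCA on the Grassmann Manifold

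Let $A\succ0$ have decreasing eigenvalues with $\lambda_p>\lambda_{p+1}$. Let $X^*$ be a frame of the leading eigenvectors, and put $\Lambda=X^{*\top}AX^*$. Then $V=\{\xi:X^{*\top}\xi=0\}$.

A horizontal geodesic with velocity $\xi$ has acceleration $-X^*\xi^\top\xi$. Hence an ambient gradient $X^*M$, with $M$ symmetric, gives $W\xi=-\xi M$. We compare three formulas that agree on the manifold up to a constant.

*1) Trace Loss:* For $\mathcal L=-\frac12\operatorname{tr}(X^\top AX)$,

$$W\xi=\xi\Lambda,\qquad H\xi=\xi\Lambda-A\xi.$$

The limit in (11) gives the linearized iteration $\xi\mapsto A\xi\Lambda^{-1}$. This is subspace iteration, with rate $\lambda_{p+1}/\lambda_p$.

*2) Reconstruction Loss:* Up to scaling, the formula in [1, Eq. (55)] is

$$\mathcal L=\tfrac12\operatorname{tr}\big((I-XX^\top)A(I-XX^\top)\big).$$

Its ambient gradient on the manifold is $-(I-XX^\top)AX$. This vanishes at $X^*$, so $W=0$.

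*3) Projector Loss:* Embed the Grassmannian by $Z=XX^\top$ and take $\mathcal L=-\frac12\operatorname{tr}(AZ)$. The loss is linear, so $W=H$ by (3).

Table I collects the outcomes, each under the hypotheses of the theorem cited.

**TABLE I. Optimizers Learned for the Same PCA Problem**

| Loss | Estimator | Outcome | Result |
|---|---|---|---|
| Trace | $G_K$ | Subspace iteration, while contraction holds | Theorem 4 |
| Reconstruction | $G_K$, $K$ even | Runaway | Theorem 5 |
| Reconstruction | $G_K$, $K$ odd | Twice the Newton step | Theorem 5 |
| Projector | $G_K$, $K$ even | Newton step | Theorem 5 |
| Any of the three | $G_K^+$, $K$ even | Newton step | Theorem 5 |

### B. Spheres

Where $\langle X,\nabla\mathcal L(X)\rangle<0$, consider

$$f(X)=\frac{(I-XX^\top)\nabla\mathcal L(X)}{\langle X,\nabla\mathcal L(X)\rangle}.$$

Normalizing $X+f(X)$ gives $-\nabla\mathcal L(X)/\|\nabla\mathcal L(X)\|$, also for $X$ off the sphere. The corresponding Weingarten map is $\|\nabla\mathcal L(X)\|I$. Any model that can represent $f$ meets the realizability conditions of Theorems 2 and 3.

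### C. SPD and Hyperbolic Manifolds

The SPD cone and the Poincaré ball are open in their ambient spaces, so $W=0$ for every loss. Their intrinsic curvature does not enter (6). By Theorem 1, a contractive optimizer with surjective $D$ is never at rest at a noncritical point. The $W=0$ conclusions of Theorems 4 and 5 and Proposition 3 apply under their stated hypotheses.

## VII. Conclusion

In metaoptimization, the fixed-point gradient of [1] estimates zero, but its error has a definite direction. Under the conditions given above, it trains the optimizer toward the generalized power method. The target therefore depends on the embedding and on the formula for the loss off the manifold. When the Weingarten map vanishes, the training drives a preconditioner out of the contractive set. Evaluating the loss gradient one step later replaces the Weingarten map by the Hessian.

Two questions remain open: the effect of recurrent state, and the long-run behavior of general matrix preconditioners after contraction is lost.

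## Appendix

### A. Bounds on the Neumann Polynomial

For even $K$ and real $z$,

$$S_K(z)=\tfrac12+\tfrac12z^K+\tfrac12(1+z)^2\sum_{j=0}^{K/2-1}z^{2j}\ge\tfrac12. \tag{13}$$

*Lemma 1:* Under (A1), $\|J\|\le\beta$ implies

$$\|S_K(J)\|\le(1-\beta)^{-1},\qquad \langle v,S_K(J)v\rangle\ge c\|v\|^2.$$

*Proof:* The first bound follows from the geometric series. Von Neumann's inequality [16] states that $\|q(J)\|\le\max_{|z|\le\beta}|q(z)|$ for every polynomial $q$. Taking $q=1-sS_K$ with $s>0$ gives, for a unit vector $v$,

$$1-s\langle v,S_K(J)v\rangle\le1-sc+O(s^2).$$

Let $s\downarrow0$. ∎

### B. Proof of Theorem 1

Since $\Phi$ takes values in $\mathcal M$, the ranges of $D$ and $J$ lie in $T_Y\mathcal M$. So does the range of $S_K(J)D$. We may therefore replace $\nabla\mathcal L(X)$ in (1) by its projection, which proves (5).

Under the spectral condition, $S_K(J)$ is invertible and maps $T_Y\mathcal M$ onto itself. If $D$ also maps onto $T_Y\mathcal M$, then $G_K=0$ says that the tangent vector $r(X,Y)$ is orthogonal to the whole tangent space. Hence it is zero. ∎

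### C. Proofs of Propositions 1–3

Since $\hat X\in\mathcal M$, we have $\hat X=X^*+x+O(\|x\|^2)$. Taylor expansion, together with $\Phi_\theta(X^*)=X^*$ for all $\theta$, gives

$$Y=X^*+x-Pg+O(\|x\|^2),\qquad D\dot\theta=-\dot Pg+O(\|x\|^2\|\dot\theta\|).$$

Also $J=\partial_X\Phi_\theta(X^*)+O(\|x\|)$, and the leading term preserves $V$. Thus

$$S_K(J)D\dot\theta=-S_K(I-PH)\dot Pg+O(\|x\|^2\|\dot\theta\|). \tag{14}$$

By (2) and (3),

$$r(\hat X,Y)=g-W(X^*,X^*)Pg+O(\|x\|^2).$$

Pair this with (14), whose leading term lies in $V$. By (5), the result is (6). This proves Proposition 1.

For $G_K^+$, the argument for (5) produces $r(Y,Y)$ in place of $r(\hat X,Y)$. This vector equals $H(x-Pg)+O(\|x\|^2)$, and $H(x-Pg)=(I-HP)g$. This proves Proposition 2.

For Proposition 3, the retraction property gives $PHx=-\partial_Xf_\theta(X^*)x$. The direction $\dot\theta=\theta'$ therefore has $\dot P=P$. The Neumann sum telescopes:

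$$S_K(I-PH)PHx=x-(I-PH)^{K+1}x.$$

Substitute into (6) with $W=0$, and apply the Cauchy–Schwarz inequality for the inner product defined by $H$. This gives (12). Finally, the squared norm of $\theta'$ changes under (4) by at least $-2e_t\langle G_K,\theta'\rangle$, which is positive for small $\delta$. ∎

### D. Proof of Theorem 2

Put $\mathcal T=T_{Y^*}\mathcal M$ and $W_*=W(X,Y^*)$. Let $E$ be the compression of $\nabla^2\mathcal L(X)$ to $\mathcal T$. Differentiating $r(X',\Phi_{\theta^*}(X'))=0$ and using (2) shows that $\partial_X\Phi_{\theta^*}(X)$ acts on $\mathcal T$ as $J_*=-W_*^{-1}E$. Consequently,

$$B:=S_K(J_*)^\top W_*=W_*^{1/2}S_K\big(-W_*^{-1/2}EW_*^{-1/2}\big)W_*^{1/2}\succeq\tfrac12W_*.$$

For even $K$ the inequality follows from (13). For $E\preceq0$ it follows from $S_K\ge1$ on $[0,\infty)$.

Let $D_*=\partial_\theta\Phi_{\theta^*}(X)$. Let $z(\theta)$ be the orthogonal projection of $\Phi_\theta(X)-Y^*$ onto the range of $D_*$. By the constant rank theorem, for $\theta$ near $\theta^*$ the points $\Phi_\theta(X)$ form a submanifold tangent to this range. Hence $\Phi_\theta(X)-Y^*=z+O(\|z\|^2)$.

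Equations (2) and (5) now give

$$G_K=D_*^\top Bz+O(\|z\|\,\|\theta-\theta^*\|).$$

After one step of size $e$,

$$z^+=z-eD_*D_*^\top Bz+O(e\|z\|\,\|\theta-\theta^*\|).$$

Writing $\|z\|_B^2=\langle z,Bz\rangle$, we obtain

$$\|z^+\|_B^2=\|z\|_B^2-2e\|D_*^\top Bz\|^2+O\big(e\|z\|^2(e+\|\theta-\theta^*\|)\big).$$

The map $D_*^\top B$ is injective on the range of $D_*$. Indeed, $z=D_*v$ and $D_*^\top Bz=0$ imply $\|z\|_B=0$. So, for small $e$, we have $\|z^+\|_B\le(1-ae)\|z\|_B$ on a fixed small ball about $\theta^*$.

While the iterates stay in this ball, their total path length is at most $C\sum_te\|z_t\|\le C'\|z_0\|$. If $\theta_0$ is close enough to $\theta^*$, they never leave it. They therefore converge linearly, and $z=0$ at the limit. ∎

### E. Proof of Theorem 3

We use the distance potential familiar from the analysis of GLM-tron [17]. Drop the index $t$, and put

$$\rho=-\langle X,\nabla\mathcal L(X)\rangle,\qquad \nu=\|X+F\theta\|\ge1,\qquad Y=\Phi_\theta(X).$$

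The vector $X+F\theta^*$ is a positive multiple of $-\nabla\mathcal L(X)$. Taking the inner product with $X$ shows that $\nabla\mathcal L(X)=-\rho(X+F\theta^*)$ and $0<\rho\le\ell$.

Since $\pi_Y(X+F\theta)=0$ and $D=\pi_YF/\nu$, we have the exact identity

$$r:=r(X,Y)=\rho\,\pi_YF(\theta-\theta^*)=\rho\nu D(\theta-\theta^*).$$

By (5) and Lemma 1,

$$\langle G_K,\theta-\theta^*\rangle=\frac{\langle r,S_K(J)r\rangle}{\rho\nu}\ge\frac{c\|r\|^2}{\ell\nu},\qquad \|G_K\|\le\frac{\kappa\|r\|}{(1-\beta)\nu}.$$

The restriction on $e$ then yields

$$\|\theta^+-\theta^*\|^2\le\|\theta-\theta^*\|^2-\frac{ce\|r\|^2}{\ell\nu}.$$

In particular, $\|\theta_t-\theta^*\|\le d$, so $\nu\le1+\kappa\|\theta^*\|+\kappa d$. Sum over $t$ and use $\|r\|=\|\nabla\mathcal L(X)\|\,|\sin\varphi|$ to obtain (8). ∎

### F. A Descent Lemma

Let $\Pi$ be the orthogonal projection onto $\mathcal P$. Since $\|x_t\|\le\|H^{-1}\|\,\|g_t\|$, Proposition 1 turns (4) into

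$$P_{t+1}=P_t+\gamma_t\Big[\Pi\big(S_K(I-P_tH)^\top(I-WP_t)u_tu_t^\top\big)+O(\delta)\Big] \tag{15}$$

as long as $P_t$ stays in a fixed compact set.

*Lemma 2:* Let $\psi$ be a polynomial of degree at most two on $\mathcal P$. Write $\psi_t=\psi(P_t)$ and $R_t=-\nabla\psi(P_t)\in\mathcal P$. Suppose that, for $t<\tau$,

$$P_{t+1}=P_t+\gamma_t\big[\Pi(B_tR_tu_tu_t^\top)+\varepsilon_t\big],$$

where $\|B_t\|\le b$, $\langle v,B_tv\rangle\ge c_0\|v\|^2$ with $c_0>0$, and $\|\varepsilon_t\|_F\le b\delta$. For sufficiently small $\gamma$ and all $t<\tau$,

$$\psi_{t+1}-\psi_t\le-\tfrac{c_0}2\gamma_t\|R_tu_t\|^2+C\gamma_t\delta(\|R_t\|_F+\delta). \tag{16}$$

Under (A3), for $t+m\le\tau$,

$$\psi_{t+m}-\psi_t\le-a\gamma\|R_t\|_F^2+C\gamma\delta^2. \tag{17}$$

If in addition $\psi$ is strongly convex with minimum $\psi_*$, then for $t\le\tau$,

$$\psi_t-\psi_*\le(1+C\gamma)\exp(-a\gamma t)(\psi_0-\psi_*)+C\delta^2. \tag{18}$$

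*Proof:* Because $R_t\in\mathcal P$,

$$\langle R_t,\Pi(B_tR_tu_tu_t^\top)\rangle=\langle R_tu_t,B_tR_tu_t\rangle\ge c_0\|R_tu_t\|^2.$$

Moreover, $\|P_{t+1}-P_t\|_F\le b\gamma_t(\|R_tu_t\|+\delta)$. Expanding $\psi$ to second order proves (16).

The map $P\mapsto\nabla\psi(P)$ is affine. Induction over a window $t\le s\le t+m$ therefore gives

$$\|R_s-R_t\|_F\le C\gamma(\|R_t\|_F+\delta).$$

Hence $\|R_su_s\|^2\ge\frac12\|R_tu_s\|^2-C\gamma^2(\|R_t\|_F+\delta)^2$. Summing (16) over the window and applying (A3), we get

$$\psi_{t+m}-\psi_t\le-\tfrac{c_0\alpha}4\gamma\|R_t\|_F^2+C\gamma^3(\|R_t\|_F+\delta)^2+C\gamma\delta(\|R_t\|_F+\delta).$$

Young's inequality and the smallness of $\gamma$ give (17).

In the strongly convex case, $\|R_t\|_F^2$ is bounded above and below by positive multiples of $\Delta_t=\psi_t-\psi_*$. Iterating (17) gives

$$\Delta_{km}\le(1-a'\gamma)^k\Delta_0+C\delta^2$$

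for some $a'>0$. Inside a window, (16) gives $\Delta_{s+1}\le(1+C\gamma)\Delta_s+C\gamma\delta^2$. Together these prove (18). ∎

### G. Proof of Theorem 4

The set $\mathcal C$ is compact. The conditions on $\mathcal P$ ensure that $I-WP\in\mathcal P$, so this operator is the negative gradient of $\Psi$ on $\mathcal P$. By (15) and Lemma 1, Lemma 2 applies with

$$\psi=\Psi,\qquad R_t=I-WP_t,\qquad B_t=S_K(I-P_tH)^\top.$$

Both $\Psi(P_t)$ and $R_t$ are uniformly bounded for $t\le\tau$.

*Part 1.* Summing (16) proves (10). If $W=0$, then $\|R_tu_t\|=1$, and for small $\delta$ the last term of (10) is absorbed into the left side.

*Part 2.* The inequality $\|I-W^{-1}H\|<1$ places the real eigenvalues of $H^{1/2}W^{-1}H^{1/2}$ in $(0,2)$. Thus $W\succ0$, and $\Psi$ is strongly convex with minimizer $W^{-1}$. Now (18) gives (11).

Under the sublevel condition, compactness gives $\{\Psi\le\Psi(P_0)+\epsilon\}\subset\mathcal C$ for some $\epsilon>0$. If $\tau$ were finite, (18) would give $\Psi(P_\tau)\le\Psi(P_0)+C\gamma+C\delta^2$. For small $\gamma$ and $\delta$ this puts $P_\tau$ in $\mathcal C$, a contradiction.

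*Part 3.* Here $I-WP$ has no zero on $\mathcal C$, so its norm has a positive lower bound there. For small $\delta$, (17) shows that $\Psi$ falls by a fixed positive multiple of $\gamma$ in each complete window before $\tau$. Since $\Psi(P_t)$ is bounded, there are at most $C/\gamma$ such windows. ∎

### H. Proof of Theorem 5

For symmetric $P$, we have $(I-PH)^\top=I-HP$. Put $Z=I-H^{1/2}PH^{1/2}$, which is symmetric. Every polynomial $q$ satisfies

$$q(I-HP)H=H^{1/2}q(Z)H^{1/2}. \tag{19}$$

*Part 1.* By Proposition 2 or by hypothesis, (15) holds with $W=H$. Its matrix factor is

$$S_K(I-HP)(I-HP)=B(H^{-1}-P),\qquad B=S_K(I-HP)H.$$

Equations (13) and (19) give $B\succeq H/2$.

Take $\psi=\frac12\|P-H^{-1}\|_F^2$, and let $\tau$ now denote the exit time from the compact set $\{\psi\le\psi_0+1\}$. Lemma 2 applies up to $\tau$. If $\tau$ were finite, (18) would give

$$\psi_\tau\le(1+C\gamma)\psi_0+C\delta^2\le\psi_0+1$$

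for small $\gamma$ and $\delta$, a contradiction. Thus (18) holds for all $t$.

*Part 2.* For odd $K$, write $S_K(z)=(1+z)Q(z)$, where $Q(z)=1+z^2+\dots+z^{K-1}\ge1$ on $\mathbb R$. With $W=0$, the matrix factor in (15) is

$$S_K(I-HP)=B(2H^{-1}-P),\qquad B=Q(I-HP)H\succeq H.$$

Repeat the argument of Part 1 with $\psi=\frac12\|P-2H^{-1}\|_F^2$.

*Part 3.* Equations (13) and (19) give

$$H^{-1}S_K(I-HP)=H^{-1/2}S_K(Z)H^{-1/2}\succeq\tfrac12H^{-1}.$$

While $\|P_t\|_F\le\varrho$, pairing (15) with $H^{-1}$ yields

$$\operatorname{tr}(H^{-1}P_{t+1})-\operatorname{tr}(H^{-1}P_t)\ge\gamma_t\Big(\frac1{2\|H\|}-C(\varrho)\delta\Big)\ge\frac{\gamma_t}{4\|H\|}$$

for small $\delta$. By (A3), the $\gamma_t$ sum to at least $\alpha\gamma$ over each window. The trace is bounded on the ball of radius $\varrho$, so the iterates leave it within $C(\varrho)/\gamma$ steps. ∎
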